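# Online Adaptive PCA with High Probability: Minimax Regret and a Separation from Subsets of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the realized adaptive regret of online principal component analysis (PCA) can be. For rank $k$, dimension $n\ge 2k$ and horizon $T$, the best guarantee that holds with probability $1-\delta$ on all intervals of length at most $\tau$ is
$$\Theta\Big(\min\Big\{\tau,\ \sqrt{k\tau}+\sqrt{\tfrac{\tau}{k}\ln\tfrac{T}{\tau\delta}}\Big\}\Big).$$
The logarithm is divided by $k$. Algorithms that treat PCA as the choice of a subset of eigenvectors, including that of Yuan and Lamperski, cannot obtain this factor. We attain it with a new polynomial-time way of sampling a projection. We also find the minimax rates under a loss budget and against adversaries with partial knowledge of the current projection.

## 1 Introduction

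An online learner commits to a decision before it sees the data on which that decision is scored [1]. In online PCA, the decision is a rank-$k$ projection in $\mathbb R^n$, and the score is the compression loss of the next point. When the data change over time, a natural goal is to compete with the best projection on every interval, as in the adaptive regret of Hazan and Seshadhri [2].

Warmuth and Kuzmin [3] solved the static problem by lifting an algorithm for the best subset of experts to matrices. Nie, Kotłowski and Warmuth [4] showed that its expected regret is minimax optimal, using only diagonal instances. Yuan and Lamperski [5] added a fixed-share step. On each interval where the best loss is at most $L$, they obtain expected regret
$$O(\sqrt{LD}+D),\qquad D=(n-k)\ln\big(n(1+(n-k)T)\big)+1.$$
Zhao et al. [6] later gave bounds that adapt to the length of the interval.

These guarantees concern expected loss. The learner must randomize, and in an actual run some interval will be unlucky. The usual martingale argument [1] adds $O(\sqrt{\tau\ln(T/\delta)})$ on intervals of length $\tau$. A confidence term of the same type appears in the recent static bound of Buzaglo et al. [7] for one component. We know of no earlier work that determines the right term for rank-$k$ PCA, even for static regret.

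We determine it here. Put $H_\tau=\ln\frac{T}{\tau\delta}$ and $H_L=\ln\frac T{L\delta}$. Up to absolute constants, our results are as follows.

| Setting | Regret |
|---|---|
| Length at most $\tau$, playing subsets of a basis (Theorem 1) | at least $\min\{\tau,\sqrt{k\tau}+\sqrt{\tau H_\tau}\}$ |
| Length at most $\tau$ (Theorem 2) | minimax $\min\{\tau,\sqrt{k\tau}+\sqrt{\tau H_\tau/k}\}$ |
| Best loss at most $L$ (Theorem 3) | minimax $\min\{kL,\ k+\sqrt{L(k+H_L)}\}$ |
| Adversary learns $b$ nats about each projection (Theorem 4) | minimax $\min\{T,\sqrt{kT}+T\sqrt{b/k}\}$ |

The first three rows hold with probability $1-\delta$, and the last is in expectation.

These results show how far the bound of [5] can be improved. In expectation, $D$ can be replaced by $k$ (Lemma 5). For realized loss a term $\ln T$ is necessary, up to the cap $kL$, but it is added to $k$. The first two rows also show that, at high confidence, PCA is easier than the best subset of experts by a factor of up to $\sqrt k$.

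The main tool is a sampler that gives up a small amount of trace in exchange for concentration. It draws on several earlier ideas. Deshpande, Tulsiani and Vishnoi [8] round with randomly signed combinations of eigenvectors, at the cost of a multiplicative factor. Oversampling improves tail bounds for the randomized SVD [9]. Our invariant is a barrier function in the spirit of [10], and paying for variance with a small bias is familiar from bandit algorithms [11].

### 1.1 Notation

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_i$ is the $i$-th standard basis vector. For $d\le n$ we identify $\mathbb R^d$ with the span of $\mathbf e_1,\dots,\mathbf e_d$. Eigenvalues are ordered $\lambda_1\ge\lambda_2\ge\cdots$, and all projections are orthogonal. The convex hull of the rank-$k$ projections is
$$\mathcal F_k=\{W:0\preceq W\preceq I,\ \operatorname{Tr}W=k\}.$$
The letters $c,C$ denote positive absolute constants, and the constants in $O,\Omega,\Theta$ are absolute too.

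## 2 Problem Formulation

Let $1\le k<n$. In round $t=1,\dots,T$ the learner draws a rank-$k$ projection $P_t$. It then sees $\mathbf x_t$ with $\|\mathbf x_t\|\le1$ and loses $\ell_t=\|\mathbf x_t-P_t\mathbf x_t\|^2$.

For an interval $J$, let $L_J$ be the loss of the best rank-$k$ projection on $J$. This is the sum of the $n-k$ smallest eigenvalues of $\sum_{t\in J}\mathbf x_t\mathbf x_t^T$. It is monotone and superadditive in $J$, and one more round raises it by at most $1$.

The realized regret on $J$ is $R_J=\sum_{t\in J}\ell_t-L_J$. The quantity studied in [5] is $\mathcal R_a=\max_J\mathbb E R_J$. We study the random variables
$$\widehat{\mathcal R}^{\rm win}=\max_{|J|\le\tau}R_J,\qquad \widehat{\mathcal R}^{\rm loss}=\max_{J:\,L_J\le L}R_J .$$

Let $\mathcal V^{\rm win}$ be the infimum of all $r$ for which some algorithm satisfies $\Pr(\widehat{\mathcal R}^{\rm win}>r)\le\delta$ on every sequence. Define $\mathcal V^{\rm loss}$ likewise. The algorithm may know the parameters. Throughout, $0<\delta\le1/100$, and $\tau$ is an integer with $k\le\tau\le T$.

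Our lower bounds on these values use sequences fixed in advance. Our upper bounds remain valid when $\mathbf x_t$ depends on $P_1,\dots,P_{t-1}$.

## 3 The Limits of the Adaptive Best Subset of Experts

Call an algorithm a *corner algorithm* if $P_t$ projects onto $k$ vectors of an orthonormal basis that is determined by $\mathbf x_1,\dots,\mathbf x_{t-1}$. The $k$ vectors may be chosen by any random rule. An algorithm for the best subset of experts is a corner algorithm with a fixed basis. The PCA algorithms of [3] and [5] are corner algorithms for every choice of their parameters.

**Lemma 1.** *Let $Y_1,\dots,Y_\tau$ be i.i.d. and symmetric, with variance $\sigma^2>0$ and fourth moment at most $3\sigma^4$. For every integer $1\le g\le\tau$,*
$$\Pr\Big(\sum_tY_t\ge\tfrac\sigma2\sqrt{g\tau}\Big)\ge24^{-g}.$$

*Proof.* Split the indices into $g$ groups, each of size at least $\tau/(2g)$. The sum $X$ over a group of size $m$ satisfies $\mathbb EX^4\le3m^2\sigma^4$. The Paley–Zygmund inequality and symmetry give $X\ge\sigma\sqrt{m/2}$ with probability at least $1/24$. The groups are independent. ∎

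**Theorem 1.** *Let $n=2k$. For every corner algorithm there is a sequence on which, with probability greater than $\delta$,*
$$\widehat{\mathcal R}^{\rm win}\ge c\min\{\tau,\sqrt{k\tau}+\sqrt{\tau H_\tau}\}.$$

*Proof sketch.* Draw $\mathbf x_t$ uniformly from the current basis. Whatever subset is played, the losses are independent fair bits. Lemma 1 then applies to each of $\lfloor T/\tau\rfloor$ disjoint windows. ∎

The supplementary part completes every proof that is sketched or omitted in the main text.

## 4 Online Adaptive PCA with High Probability

To escape Theorem 1, the learner must randomize the basis itself. Algorithm 1 does this one dimension at a time. It maintains a subspace $E$, which will become the kernel of the output, and a matrix $Q$ supported on $E$.

> **Algorithm 1: Sampling with spare trace**
>
> **Input:** $0<\beta\le k$, and $0\preceq W\preceq I$ with $\operatorname{Tr}W\le k-\beta$.
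>
> Set $E=\mathbb R^n$ and $Q=I-W$. For $j=k,k-1,\dots,1$:
>
> 1. Write $Q=\sum_i(1-w_i)\mathbf v_i\mathbf v_i^T$, where the $\mathbf v_i$ form an orthonormal basis of $E$.
> 2. Put $a_i=w_i/(j-\beta w_i)$. Choose a probability vector $\pi$ with $\pi_i\ge a_i$ for all $i$.
> 3. Draw independent uniform signs $\varepsilon_i$, and put $\mathbf u=\sum_i\varepsilon_i\sqrt{\pi_i}\,\mathbf v_i$.
> 4. Put $\widetilde Q=\sum_i\frac{1-w_i}{1-w_i/j}\mathbf v_i\mathbf v_i^T$, and replace $Q$ by $\widetilde Q^{1/2}(I-\mathbf u\mathbf u^T)\widetilde Q^{1/2}$.
> 5. Replace $E$ by a hyperplane of $E$ that contains the range of $Q$.
>
> **Output:** the projection $P$ onto $E^\perp$.

The cost is $k$ eigendecompositions and $O(kn^3)$ further operations.

**Lemma 2.** *Algorithm 1 is well defined. Its output has rank $k$, and the final $Q$ equals $I-P$.*

*Proof.* We show that at the start of iteration $j$,
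$$0\le w_i\le1,\qquad \beta w_i<j,\qquad \sum_i\frac{w_i}{j-\beta w_i}\le1. \tag{1}$$
Consider $j=k$. If $\beta=k$, then $W=0$. Otherwise $a_i\le w_i/(k-\beta)$. In both cases (1) holds.

Assume (1). Then step 2 is possible. Also $a_i\le1$ gives $(1+\beta)w_i\le j$, so $w_i<j$. On $E$, the matrix $\widetilde W=I-\widetilde Q$ has eigenvalues
$$\widetilde w_i=\frac{(j-1)w_i}{j-w_i}\in[0,1].$$

The vector $\mathbf u$ has norm one, so $\Pi=I-\mathbf u\mathbf u^T$ is a projection. As operators on $E$, the matrices $\widetilde Q^{1/2}\Pi\widetilde Q^{1/2}$ and $\Pi\widetilde Q\Pi$ have the same spectrum, which contains $0$. Hence step 5 is possible. Removing one zero from each spectrum shows that the next values $w'_l$ are the eigenvalues of the compression of $\widetilde W$ to $E\cap\mathbf u^\perp$. In particular they lie in $[0,1]$.

If $j=1$, then $\widetilde W=0$. The final $Q$ is therefore the identity on the final $E$, which has dimension $n-k$.

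Now let $j\ge2$. If some $a_i=1$, then the other $w$'s vanish and $\mathbf u=\pm\mathbf v_i$. All $w'_l$ are then zero, and (1) is preserved.

Otherwise $(1+\beta)w_i<j$ for all $i$, which is equivalent to $\beta\widetilde w_i<j-1$. The $w'_l$ inherit this bound. The function $f(z)=z/(j-1-\beta z)$ is convex on $[0,(j-1)/\beta)$, and
$$f(\widetilde w_i)=\frac{w_i}{j-w_i-\beta w_i}=\frac{a_i}{1-a_i}.$$
Let $\mathbf z_l$ be an orthonormal eigenbasis of the compression. Jensen's inequality gives $f(w'_l)\le\mathbf z_l^Tf(\widetilde W)\mathbf z_l$. Summing,
$$\sum_lf(w'_l)\le\operatorname{Tr}f(\widetilde W)-\mathbf u^Tf(\widetilde W)\mathbf u=\sum_i(1-\pi_i)\frac{a_i}{1-a_i}\le\sum_ia_i\le1 .$$
This is (1) for $j-1$. ∎

The next lemma is the source of the factor $1/k$. Its right side has no variance term, because the spare trace $\beta$ pays for the variance in all directions at once.

**Lemma 3.** *Let $\theta=\beta/3$. For every $\|\mathbf x\|\le1$, the output of Algorithm 1 satisfies*
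$$\mathbb E\exp\big(\theta\|\mathbf x-P\mathbf x\|^2\big)\le\exp\big(\theta\,\mathbf x^T(I-W)\mathbf x\big).$$

*Proof.* Put $p=1+\theta$. Condition on the start of an iteration that turns $Q$ into $Q'$. We claim that
$$\mathbb E(\mathbf x^TQ'\mathbf x)^p\le(\mathbf x^TQ\mathbf x)^p. \tag{2}$$

Write $\widetilde Q^{1/2}\mathbf x=\sqrt s\,\mathbf y$, where $s\ge0$ and $\mathbf y=\sum_iy_i\mathbf v_i$ is a unit vector. Let $Z=(\mathbf u^T\mathbf y)^2\in[0,1]$. Then
$$\mathbf x^TQ'\mathbf x=s(1-Z),\qquad \mathbf x^TQ\mathbf x=s\Big(1-\sum_iy_i^2\frac{w_i}j\Big).$$

As $Z$ is the square of a sum with random signs, $m=\mathbb EZ=\sum_i\pi_iy_i^2$ and $\mathbb EZ^2\le3m^2$. By Cauchy–Schwarz,
$$m^2\le\mathbb E\frac Z{1+\theta Z}\cdot(m+3\theta m^2),\qquad\text{so}\qquad \mathbb E\frac Z{1+\theta Z}\ge\frac m{1+\beta m}.$$
Using $(1-Z)^\theta\le e^{-\theta Z}\le1/(1+\theta Z)$ and then Bernoulli's inequality,
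$$\mathbb E(1-Z)^p\le1-p\,\mathbb E\frac Z{1+\theta Z}\le\Big(1-\frac m{1+\beta m}\Big)^p .$$
The function $z/(1+\beta z)$ is increasing and concave, so
$$\frac m{1+\beta m}\ge\sum_iy_i^2\frac{a_i}{1+\beta a_i}=\sum_iy_i^2\frac{w_i}j .$$
This proves (2).

Let $\ell=\|\mathbf x-P\mathbf x\|^2$ and $q=\mathbf x^T(I-W)\mathbf x$, both in $[0,1]$. Iterating (2) and using Lemma 2 gives $\mathbb E\ell^p\le q^p$. The function $\phi(z)=\exp(\theta z^{1/p})$ is increasing. It is concave on $[0,1]$, since
$$(\ln\phi')'(z)=\frac\theta{pz}(z^{1/p}-1)\le0 .$$
Hence $\mathbb Ee^{\theta\ell}=\mathbb E\phi(\ell^p)\le\phi(q^p)=e^{\theta q}$. ∎

A union bound over all intervals would lose a term $\ln\tau$. We avoid it by using Page's cumulative-sum recursion [12].

**Lemma 4.** *Let $\theta>0$, and let $\xi_1,\dots,\xi_T$ be adapted to a filtration. Suppose that, conditionally on the past, $\xi_t$ lies in an interval of length $1$ and $\mathbb Ee^{\theta\xi_t}\le1$. Then with probability at least $1-\delta$, every interval $J$ satisfies*
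$$\sum_{t\in J}\xi_t\le\frac h\theta,\qquad h=2+\ln\Big(1+\frac{\theta^2T}\delta\Big).$$

*Proof.* After adding a predictable nonnegative number to $\xi_t$, we may assume that its conditional exponential moment equals $1$. Hoeffding's lemma then shows that its conditional mean is at least $-\theta/8$.

Let $X_0=0$ and $X_t=\max\{0,X_{t-1}+\xi_t\}$. Then $X_t$ bounds the sum over every interval ending at $t$. The function $G(z)=e^{\theta z}-1-\theta z$ is nonnegative and vanishes at $0$, so
$$\mathbb E[G(X_t)\mid\text{past}]\le\mathbb E[G(X_{t-1}+\xi_t)\mid\text{past}]\le G(X_{t-1})+\theta^2/8 .$$
Stop when $X_t$ first exceeds $h/\theta$. Since $h\ge2$, we have $G(h/\theta)\ge e^h/2$. The probability of stopping is thus at most $\theta^2T/(4e^h)\le\delta$. ∎

We also need good matrices to give to the sampler. The next lemma is proved in Supplement B.

**Lemma 5.** *For every $L\ge0$, a deterministic online algorithm produces $W_t\in\mathcal F_k$ such that every interval with $L_J\le L$ satisfies*
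$$\sum_{t\in J}\mathbf x_t^T(I-W_t)\mathbf x_t\le L_J+C(\sqrt{kL}+k).$$

This matches the static lower bound of [4]. Our algorithm for windows combines the two components.

> **Algorithm 2: Online adaptive PCA with high probability**
>
> **Input:** $\tau$ and $0<\beta\le k$. In each round:
>
> 1. Obtain $W_t$ from Lemma 5 with $L=\tau$.
> 2. Draw $P_t$ by applying Algorithm 1 to $(1-\beta/k)W_t$.

**Theorem 2.** *For $n\ge2k$,*
$$\mathcal V^{\rm win}=\Theta\Big(\min\Big\{\tau,\ \sqrt{k\tau}+\sqrt{\tau H_\tau/k}\Big\}\Big).$$
*The upper bound holds for all $n>k$.*

*Proof of the upper bound.* Write $H=H_\tau\ge4$. The bound $\tau$ is trivial, so assume $H\le k\tau$. Run Algorithm 2 with $\beta=\sqrt{kH/\tau}$, and put
$$\xi_t=\ell_t-\mathbf x_t^T(I-W_t)\mathbf x_t-\beta/k. \tag{3}$$
Since $\mathbf x_t^TW_t\mathbf x_t\le1$, Lemma 3 gives $\mathbb Ee^{\theta\xi_t}\le1$ for $\theta=\beta/3$, conditionally on the earlier rounds and on $\mathbf x_t$.

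We have $\theta^2T/\delta\le kHe^H$, so $h\le3H+\ln k$ in Lemma 4. With probability at least $1-\delta$, every $J$ with $|J|\le\tau$ therefore satisfies
$$R_J\le C\sqrt{k\tau}+\frac{\beta\tau}k+\frac{3h}\beta\le(C+3)\sqrt{k\tau}+10\sqrt{\tau H/k}.\qquad∎$$

The lower bound, in Supplement C, uses uniformly random unit vectors in $\mathbb R^{2k}$.

Taking $\tau=T$ also gives the minimax static regret at confidence $1-\delta$, since the lower bound then uses the whole sequence. It stays of order $\sqrt{kT}$ until $\ln(1/\delta)$ reaches order $k^2$. For corner algorithms, it starts to grow at order $k$.

We next treat the loss budget of [5], under which intervals may be arbitrarily long.

**Theorem 3.** *For $n\ge2k$, $L\ge1$ and $T\ge k^2L$,*
$$\mathcal V^{\rm loss}=\Theta\Big(\min\Big\{kL,\ k+\sqrt{L(k+H_L)}\Big\}\Big).$$

The rate has no additive term $H_L$, which a Bernstein-type inequality would introduce.

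*Proof sketch.* When $H_L\le L$, unbiased sampling suffices. Otherwise we use Algorithm 1 with about $\sqrt{H_L/L}$ units of spare trace, and follow the leader once enough eigenvalues are large. For the lower bound, we make most directions expensive to discard. Random data in the remaining directions then occasionally find the learner's kernel. ∎

## 5 Extension to Partially Informed Adversaries

Exponential moments also matter for expected regret, once the adversary has some access to the current projection. Call an adversary *$b$-informed* if, in every round, the mutual information between $\mathbf x_t$ and $P_t$, given the earlier projections and data, is at most $b$ nats. An adversary that reads $b/\ln2$ bits about $P_t$ before choosing $\mathbf x_t$ is an example.

**Theorem 4.** *Let $n\ge2k$, $T\ge k$ and $b>0$. Against $b$-informed adversaries, the minimax value of $\mathcal R_a=\max_J\mathbb ER_J$ is*
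$$\Theta\big(\min\{T,\ \sqrt{kT}+T\sqrt{b/k}\}\big).$$
*If $n=2k$ and $b=\ln 2$, every corner algorithm can be forced to have $\mathcal R_a\ge T/2$.*

Thus one bit of information per round defeats the algorithms of [3, 5]. For $T\gg k$, causing constant regret per round against Algorithm 2 takes order $k$ bits. The proof is in Supplement E.

## 6 A Toy Example

Two exact calculations illustrate the design. First let $n=2k$ and $W=I/2$. A random corner gives each basis vector loss $0$ or $1$, with variance $1/4$. A uniformly random $k$-dimensional subspace gives the same mean loss, with variance $1/(4k+4)$.

Now let $W$ have $k-1$ eigenvalues equal to $1$ and two equal to $1/2$. Every sampler with $\mathbb EP=W$ keeps the first $k-1$ directions and picks a line in the remaining plane. Averaged over unit vectors in that plane, its loss has variance $1/8$. Hence no unbiased sampler has variance $O(1/k)$ for all $W$ and $\mathbf x$. Algorithm 2 takes weight $\beta/k$ from each of the $k-1$ certain directions, which frees enough trace to cover the uncertain ones.

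## 7 Conclusion

We found the minimax realized adaptive regret of online PCA for windows and for loss budgets. On windows, subsets of eigenvectors lose a factor of up to $\sqrt k$, and sampling with spare trace recovers it.

Our matching lower bounds assume $n\ge2k$, and our algorithms are tuned to $\delta$ and to $\tau$ or $L$. Algorithm 1 uses $k$ eigendecompositions per round, where [5] uses a constant number. We leave the range $k<n<2k$ and a faster sampler open.

# Supplementary

We use one earlier regret bound. Call $\mathbf x^T(I-W)\mathbf x$ the *fractional loss* of $W$.

**Lemma 6** ([3]; see also [4, Eq. (2)]). *For every $B>0$, a deterministic online algorithm produces $W_t\in\mathcal F_k$ with the following guarantee. On every sequence, of any length, whose best loss $L^*$ is at most $B$, its total fractional loss is at most $L^*+\sqrt{2kB}+k$.*

The cited bound has $(n-k)\ln\frac n{n-k}$, which is at most $k$, in place of $k$.

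The next lemma uses the instance of [4], together with a second-moment estimate.

**Lemma 7.** *Let $n\ge2k$ and $s\ge k$. Draw $s$ points independently and uniformly from $\mathbf e_1,\dots,\mathbf e_{2k}$. The regret $R$ of any algorithm on these points satisfies $\mathbb ER\ge\sqrt{ks}/4$ and $\Pr(R\ge\sqrt{ks}/8)\ge1/64$.*

*Proof.* Given the past and $P_t$, the mean of $\ell_t$ is at least $1/2$. Let $M$ be the sum of the conditionally centered losses, so that $\mathbb EM=0$ and $\mathbb EM^2\le s/4$.

Let $D_i$ be the count of $\mathbf e_{2i}$ minus the count of $\mathbf e_{2i-1}$. The comparator may keep the more frequent vector of each pair. Hence
$$R\ge Z:=M+\tfrac12\sum_{i=1}^k|D_i|.$$
With $v=s/k\ge1$, we have $\mathbb ED_i^2=v$ and $\mathbb ED_i^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|D_i|\ge\sqrt v/2$. Thus $\mathbb EZ\ge\sqrt{ks}/4$, while the triangle inequality in $L^2$ gives $\mathbb EZ^2\le ks$. By Cauchy–Schwarz,
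$$\Pr(Z\ge\tfrac12\mathbb EZ)\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}\ge\frac1{64}.\qquad∎$$

**Lemma 8.** *Let $Y$ be a coordinate of a uniform unit vector in $\mathbb R^{j+1}$, where $j\ge1$. For $0\le y\le1/2$, we have $\Pr(Y\ge y)\ge\frac1{14}e^{-8jy^2}$.*

*Proof.* Write $Y=g/\sqrt{g^2+X}$, where $g$ is standard normal and $X\sim\chi^2_j$ is independent of $g$. If $X\le2j$ and $g\ge\sqrt{8j}\,y$, then $Y\ge2y/\sqrt{4y^2+1}\ge y$. Markov's inequality gives $\Pr(X\le2j)\ge1/2$. For $z\ge0$,
$$\Pr(g\ge z)\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}\ge e^{-z^2}/7.\qquad∎$$

**Repetition of blocks.** In Supplements A, C and D the random data are independent of the learner's coins, and unused rounds contain zero vectors. Suppose that a block of length $s$ is bad with probability at least $q$, conditionally on any past, and that
$$q\lfloor T/s\rfloor\ge2\delta. \tag{4}$$
Then one of $\lfloor T/s\rfloor$ consecutive blocks is bad with probability at least $1-e^{-2\delta}>\delta$. By averaging, the same holds for some fixed sequence. For Lemma 7 a single block suffices, since $1/64>\delta$.

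## A Proof of Theorem 1

Write $H=H_\tau$. Lemma 7 with $s=\tau$ gives the lower bound $\sqrt{k\tau}/8$, which suffices when $H<7$. Assume $H\ge7$.

Draw $\mathbf x_t$ uniformly from the current basis. Exactly $k$ of its $2k$ vectors are discarded, so the variables $Y_t=2\ell_t-1$ are independent uniform signs. On a block $J$ of length $\tau$ we have $L_J\le\tau/2$, and hence $R_J\ge\frac12\sum_{t\in J}Y_t$.

Apply Lemma 1 with $g=\lceil\min\{H,\tau\}/100\rceil$. It gives $R_J\ge c\min\{\tau,\sqrt{\tau H}\}$ with probability at least $24^{-g}\ge e^{-H/2}$. Condition (4) holds because
$$e^{-H/2}\lfloor T/\tau\rfloor\ge\delta e^{H/2}/2\ge2\delta. \tag{5}$$
Taking the larger of the two lower bounds proves the theorem. ∎

## B Proof of Lemma 5

We use geometric scales as in [13] and restarts driven by loss as in [14]. The scales are combined two at a time, so that their costs form a geometric series.

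**Combining two algorithms.** Play a convex combination of their matrices. Fix either algorithm as the reference. Let $q$ be the weight on the other one, and let $g\in[-1,1]$ be the other's fractional loss minus that of the reference. Update $q$ to $q'$ by clipping $q-\eta g$ to $[0,1]$. This rule does not depend on which algorithm is the reference.

The excess loss of the combination is $qg$. Put $\psi(q)=q^2/(2\eta)+q$. There are three cases.

- If $g\ge0$ and $q'=0$, then $qg\le\psi(q)-\psi(q')$.
- If $g\ge0$ and $q'>0$, then $\psi(q)-\psi(q')=qg-\eta g^2/2+\eta g\ge qg$.
- If $g<0$, then $\psi(q')\le\psi(q+\eta|g|)$ gives $qg\le\psi(q)-\psi(q')+\frac32\eta|g|$. Here $|g|$ is at most the loss of the reference.

So on an interval where either algorithm has fractional loss $A$, the combination has fractional loss at most
$$(1+\tfrac32\eta)A+\tfrac1{2\eta}+1. \tag{6}$$

**The scales.** Put $b_j=2^jk$. Let $\mathcal B_j$ run Lemma 6 with $B=b_j+1$, restarting after any round in which the best loss of the current epoch exceeds $b_j$. Its fractional regret on any prefix of an epoch is at most $3\sqrt{kb_j}$.

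Let $\mathcal A_0=\mathcal B_0$. Let $\mathcal A_j$ combine $\mathcal A_{j-1}$ and $\mathcal B_j$ with $\eta=1/(6\sqrt{b_j})$. Denote by $\rho_j$ the worst fractional regret of $\mathcal A_j$ on an interval with $L_J\le3b_j$.

By superadditivity, such an interval contains at most two completed epochs. It therefore consists of an initial part $J_1$ inside one epoch, followed by a part $J_2$ made of at most three prefixes of epochs.

For $j=0$, the loss on $J_1$ is at most $5k$ and the regret on $J_2$ is at most $9k$. So $\rho_0\le14k$.

For $j\ge1$, we have $L_{J_1}\le b_j+1\le3b_{j-1}$. Apply (6) against $\mathcal A_{j-1}$ on $J_1$ and against $\mathcal B_j$ on $J_2$. The loss on $J$ is at most
$$\Big(1+\frac1{4\sqrt{b_j}}\Big)\big(L_J+\rho_{j-1}+9\sqrt{kb_j}\big)+8\sqrt{b_j}.$$
Thus $\rho_j\le\frac54\rho_{j-1}+20\sqrt{kb_j}$, and induction gives $\rho_j\le200\sqrt{kb_j}$. Choose the least $j\ge0$ with $b_j\ge L$. Then $b_j\le\max\{k,2L\}$. ∎

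## C Proof of the Lower Bound in Theorem 2

Write $H=H_\tau$ and $H'=\min\{H,k\tau\}$. By Lemma 7, it suffices to prove $\mathcal V^{\rm win}\ge c\sqrt{\tau H'/k}$ when $H\ge7$.

Draw each $\mathbf x_t$ uniformly from the unit sphere of $\mathbb R^{2k}$. The space $\ker P_t\cap\mathbb R^{2k}$ has dimension at least $k$. Let $\Pi_t$ project onto a $k$-dimensional subspace of it, and put
$$Y_t=2\|\Pi_t\mathbf x_t\|^2-1 .$$
Since $I-P_t\succeq\Pi_t$ and $L_J\le|J|/2$,
$$R_J\ge\tfrac12\sum_{t\in J}Y_t. \tag{7}$$

Given the past and $P_t$, the variable $\|\Pi_t\mathbf x_t\|^2$ has law $\mathrm{Beta}(k/2,k/2)$. The $Y_t$ are therefore i.i.d., with density proportional to $(1-y^2)^{k/2-1}$. This is the law of a coordinate of a uniform unit vector in $\mathbb R^{k+1}$. Its variance is $\frac1{k+1}$ and its fourth moment is $\frac3{(k+1)(k+3)}$.

Consider a block of length $\tau$.

- If $H'\le100\tau$, use Lemma 1 with $g=\lceil H'/100\rceil$. It gives $\sum Y_t\ge c\sqrt{\tau H'/k}$ with probability at least $24^{-g}\ge e^{-H/2}$.
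- If $H'>100\tau$, put $y=\sqrt{H'/(32k\tau)}\le1/2$. By Lemma 8, all $Y_t$ are at least $y$ with probability at least $14^{-\tau}e^{-H'/4}\ge e^{-H/2}$. Their sum is then at least $\sqrt{\tau H'/(32k)}$.

In both cases (5) verifies condition (4). ∎

## D Proof of Theorem 3

Write $H=H_L\ge4$. Whenever $\theta^2\le H/L$, Lemma 4 has $h\le2+\ln(1+He^H)\le3H$.

### Upper bound when $H\le L$

Take $W_t$ from Lemma 5. Let $f_t$ be its fractional loss and $\rho=C(\sqrt{kL}+k)$ its regret bound. Draw $P_t$ with mean $W_t$, for example by the corner decomposition of [3].

Put $\theta=\sqrt{H/L}\le1$. Conditionally on the past and $\mathbf x_t$,
$$\mathbb Ee^{\theta\ell_t}\le1+(e^\theta-1)f_t\le e^{\theta(1+\theta)f_t}.$$
Apply Lemma 4 to $\xi_t=\ell_t-(1+\theta)f_t$. With probability at least $1-\delta$,
$$\widehat{\mathcal R}^{\rm loss}\le\rho+\theta(L+\rho)+3H/\theta\le2\rho+4\sqrt{LH}.$$
This is also $O(kL)$.

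### Upper bound when $H>L$

Put
$$\beta=\min\{k,\lceil\sqrt{H/L}\rceil\},\qquad\mu=L+1,\qquad B=(\beta+1)\mu .$$
End an epoch after any round in which its best loss exceeds $L$. Let $S$ be the sum of $\mathbf x\mathbf x^T$ over the earlier rounds of the current epoch. At prediction time, $\sum_{i>k}\lambda_i(S)\le L$. Each epoch has two phases.

**First phase.** This lasts while $\beta<k$ and $\lambda_{k-\beta}(S)<\mu$. Run a fresh copy of Lemma 6 with rank $k-\beta$ and budget $B$. Pass its matrices to Algorithm 1.

Before the last round of this phase, the best rank-$(k-\beta)$ loss is at most $\beta\mu+L$. Afterwards it is at most $B$. The fractional loss of the phase is thus at most $B+\sqrt{2kB}+k\le2B+2k$.

**Second phase.** Play the projection $P$ onto the top $k$ eigenvectors of $S$. Define
$$\Phi(S)=\sum_i\min\{\lambda_i(S),\mu\}=\min_\Pi\big\{\operatorname{Tr}((I-\Pi)S)+\mu\operatorname{Tr}\Pi\big\},$$
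where $\Pi$ ranges over projections of all ranks.

Let $\Pi$ attain the minimum for $S+\mathbf x\mathbf x^T$. Let $z_i\in[0,1]$ be its diagonal entries in the eigenbasis of $S$. Since $\mu-\lambda_i(S)\ge1$ for $i>k$,
$$\begin{aligned}\Phi(S+\mathbf x\mathbf x^T)&=\sum_i\big((1-z_i)\lambda_i(S)+z_i\mu\big)+\|(I-\Pi)\mathbf x\|^2\\&\ge\Phi(S)+\sum_{i>k}z_i+\|(I-\Pi)\mathbf x\|^2 .\end{aligned}$$
The squared Frobenius norm of $(I-P)\Pi$ is $\sum_{i>k}z_i$. Hence
$$\|(I-P)\mathbf x\|^2\le2\|(I-P)\Pi\mathbf x\|^2+2\|(I-\Pi)\mathbf x\|^2\le2\big(\Phi(S+\mathbf x\mathbf x^T)-\Phi(S)\big).$$
In this phase $\Phi$ starts at no less than $(k-\beta)\mu$ and ends at no more than $k\mu+L+1$. The loss of the phase is therefore at most $2B$.

**Total.** An interval with $L_J\le L$ contains no completed epoch, so it meets at most two epochs. Let $\xi_t$ be the realized minus the fractional loss in the first phase, and $0$ in the second. Then
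$$R_J\le8B+4k+\sum_{t\in J}\xi_t .$$

If $\beta=k$, all $\xi_t$ vanish and the bound is $O(kL)$. In this case $kL\le2\sqrt{LH}$.

If $\beta<k$, apply Lemmas 3 and 4 with $\theta=\beta/3\le\sqrt{H/L}$. With probability at least $1-\delta$, all the sums are at most $9\sqrt{LH}$. The bound is then $O(k+\sqrt{LH})$, and in this case $\sqrt{LH}\le kL$.

### Lower bound

Apply Lemma 7 with $s=\max\{k,\lfloor L\rfloor\}$. The best loss is $0$ if $s=k$, and at most $L$ otherwise. This gives $\mathcal V^{\rm loss}\ge c(k+\sqrt{kL})$.

It remains to show $\mathcal V^{\rm loss}\ge cA$ for $A=\min\{kL,\sqrt{LH}\}$. We may assume $A\ge K\sqrt{kL}$ for a large absolute constant $K$, which implies $H\ge K^2k$. Put
$$r=\frac A{4L},\qquad\gamma=\frac r{16},\qquad d=\begin{cases}2&r<8,\\ \lfloor r\rfloor&r\ge8.\end{cases}$$
Then $2\le d\le k+1$, $1+\gamma\le d$ and $r^2L\le H/16$.

**The block.** Its length is $s=\lfloor d(k+1)L/4\rfloor\le k^2L$. Independently in each round:

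- each of $\mathbf e_{d+1},\dots,\mathbf e_{k+1}$ occurs with probability $1/(k+1)$;
- a uniform unit vector in $\mathbb R^d$ occurs with probability $1/(k+1)$;
- otherwise the point is $0$.

Let $\chi_t$ indicate a round of the second type, and put $N=\sum_t\chi_t$. Then $dL/8\le\mathbb EN\le dL/4$. Discarding the weakest direction in $\mathbb R^d$ shows that the block $J$ has $L_J\le N/d$.

Choose a unit vector $\mathbf v_t\in\ker P_t\cap\mathbb R^{k+1}$. Then
$$R_J\ge\sum_tZ_t,\qquad Z_t=(\mathbf v_t^T\mathbf x_t)^2-\chi_t/d .$$

**A change of measure.** Let $\mathbb P$ be the law of the interaction on this block, given the past. Let $\widehat{\mathbf v}_t$ be the normalized component of $\mathbf v_t$ in $\mathbb R^d$, or $\mathbf e_1$ if that component is zero. Define $\mathbb Q$ by altering only the law of $\mathbf x_t$ when $\chi_t=1$, as follows.

- If $r<8$, use the relative density $1+2\gamma\cos2\varphi$, where $\varphi$ is the angle to $\widehat{\mathbf v}_t$. Its relative entropy is at most its $\chi^2$-divergence, which is $2\gamma^2$.
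- If $r\ge8$, condition on $\widehat{\mathbf v}_t^T\mathbf x_t\ge1/2$. By Lemma 8, the relative entropy is at most $3d$.

In both cases the relative entropy is at most $3r^2/d$, and the mean of $(\widehat{\mathbf v}_t^T\mathbf x_t)^2$ is at least $(1+\gamma)/d$. The chain rule gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{dL}4\cdot\frac{3r^2}d\le\frac H8 .$$

**The bad event.** Under $\mathbb Q$, each $Z_t$ has conditional mean at least $\gamma/(d(k+1))$ and conditional second moment at most $2/(k+1)$. These sum to at least $rL/128$ and at most $dL/2$, respectively. Chebyshev's inequality for the centered martingale gives
$$\mathbb Q\big(R_J<rL/256\big)\le2^{15}\frac d{r^2L}\le2^{15}\max\Big\{\frac2{r^2L},\frac1{rL}\Big\}.$$
Since $r^2L\ge K^2/16$ and $rL\ge K/4$, this is at most $1/4$ for large $K$. Markov's inequality gives $\mathbb Q(N>dL)\le1/4$.

The event $G=\{L_J\le L,\ R_J\ge rL/256\}$ thus has $\mathbb Q(G)\ge1/2$. By data processing,
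$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(G)\ln\frac1{\mathbb P(G)}-\ln2,$$
so $\mathbb P(G)\ge\frac14e^{-H/4}$. Finally, since $H\ge K^2k$,
$$\tfrac14e^{-H/4}\lfloor T/s\rfloor\ge\frac{\delta e^{3H/4}}{8k^2}\ge2\delta .$$
Condition (4) holds, and $\mathcal V^{\rm loss}\ge rL/256=A/1024$. ∎

## E Proof of Theorem 4

**Upper bound.** The bound $T$ is trivial, so assume $b\le k$. Run Algorithm 2 with $\tau=T$ and $\beta=\sqrt{kb}$. Put $\theta=\beta/3$, and define $\xi_t$ by (3).

Condition on the earlier rounds. Under the product of the marginal laws of $P_t$ and $\mathbf x_t$, Lemma 3 gives $\mathbb Ee^{\theta\xi_t}\le1$. Apply the variational inequality
$$\mathbb E_{\mathbb Q}F\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}e^F$$
with $\mathbb Q$ the joint law and $\mathbb P$ this product. Averaging over the past gives $\theta\,\mathbb E\xi_t\le b$. Every fixed $J$ therefore satisfies
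$$\mathbb ER_J\le C\sqrt{kT}+T\Big(\frac\beta k+\frac{3b}\beta\Big)=C\sqrt{kT}+4T\sqrt{b/k}.$$

**Lower bound.** Lemma 7 gives the term $\sqrt{kT}$. For the other term, note that an adversary is $b$-informed if the law of $\mathbf x_t$ given $P_t$ always has relative entropy at most $b$ from a reference law determined by the past.

Take the uniform law on the unit sphere of $\mathbb R^{2k}$ as the reference, and define $Y_t$ as in Supplement C.

- If $b\le6$, use the relative density $1+\sqrt{b/6}\,\operatorname{sign}Y_t$. The relative entropy is at most $b/6$. Under the reference law, Hölder's inequality gives $\mathbb E|Y_t|\ge1/\sqrt{3(k+1)}$. The new mean of $Y_t$ is therefore at least $\frac16\sqrt{b/k}$.
- If $b>6$, condition on $Y_t\ge\min\{1/2,\sqrt{b/(16k)}\}$. By Lemma 8, the relative entropy is at most $\ln14+b/2\le b$.

In both cases (7) gives $\mathbb ER_{[1,T]}\ge cT\min\{1,\sqrt{b/k}\}$.

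**Corner algorithms.** Draw $\mathbf x_t$ uniformly from the $k$ discarded basis vectors. The relative entropy from the uniform law on the whole basis is $\ln2$. The learner loses $T$, while the best projection loses at most $T/2$. ∎
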